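# Avalanche lifetimes and endless avalanches in critical neural networks with frozen Cauchy weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite-size form of the avalanche lifetime distribution in a single realization of the Cauchy network, a fully connected, synchronously updated network of $N$ threshold neurons with independent heavy-tailed weights of both signs. At the transition, and in a window of width $N^{-1/3}$ around it, the fraction of single-neuron seeds whose avalanche outlasts $t$ steps follows the branching law $2/t$ for $1\ll t\ll N^{1/3}$. On the scale $N^{1/3}$ this fraction is not self-averaging. After rescaling, it converges to the solution of a differential equation whose right-hand side is a Brownian motion with parabolic drift, and this solution ends in a plateau. We also prove that a fraction of order $N^{-1/3}$ of the seeds start avalanches that never end, and we bound the rescaled fraction asymptotically between two explicit random variables. In a recently studied disorder-averaged model, by contrast, every avalanche ends and lifetimes are cut off at $N^{2/3}$.

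---

Spontaneous cortical activity often comes in avalanches with broadly distributed sizes and lifetimes [1,2], and the standard model for these statistics is a critical branching process [1,3]. Many different networks reduce to the same branching process when an avalanche is small. They can be told apart by their largest avalanches, which feel the finite size of the system.

Kuśmierz, Ogawa and Toyoizumi [4] showed that branching statistics can arise in a dense network of threshold neurons if the weights are Cauchy distributed. They attributed the avalanches to *autocrat* synapses, those strong enough to fire the target unaided, and placed the transition in the mean-field directed percolation class. Mean-field theories with Cauchy couplings have since been developed for continuous-time rate units [5] and for spiking neurons [6].

The finite-size problem was recently taken up by Kojima, Hosoda, Suto and Yamada [7]. They averaged the firing rates over the Cauchy ensemble and solved the resulting continuous-time birth–death process. Its lifetimes are cut off at $N^{2/3}$ and its sizes at $N^{4/3}$, whereas the quadratic saturation of directed percolation would give $N^{1/2}$ and $N$. They point out that their process is not a reduction of a fixed network. In a fixed network, a neuron that fires twice uses the same synapses both times.

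Here we ask how long the avalanches of one fixed network last. The answer involves neither of these scales, and some of the avalanches do not end at all.

We use the model of Ref. [4]. The set $A_t$ of active neurons evolves as

$$
A_{t+1}=\Big\{i:\ \sum_{j\in A_t}J_{ij}>\theta\Big\},\tag{1}
$$

where $\theta>0$. The $N^2$ weights are drawn once, independently, from the centered Cauchy distribution of width $g/N$. The branching parameter is set to

$$
\lambda=\frac{g}{\pi\theta}=1+\mu N^{-1/3},\tag{2}
$$

with $\mu$ a fixed real number, so that $\mu=0$ is the critical point. The avalanche with seed $v$ starts from $A_0=\{v\}$. Its lifetime $T(v)$ is the number of times $t\ge0$ with $A_t\neq\emptyset$, and its size is $S(v)=\sum_t|A_t|$. We study

$$
Q_N(t)=\frac1N\,\#\{v:T(v)>t\},\qquad Q_N(\infty)=\frac1N\,\#\{v:T(v)=\infty\}.\tag{3}
$$

These are the quantities obtained by starting one avalanche from each neuron of a given network, as in the simulations of Ref. [4]. Probabilities and averages $\langle\cdot\rangle$ refer to the draw of $\boldsymbol J$.

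To describe the limit, let $b$ be a standard Brownian motion and put

$$
Z(x)=\tfrac12x^2-\mu x+b(x),\qquad \zeta=\sup\{x\ge0:Z(x)=0\}.\tag{4}
$$

Let $w$ solve $dw/ds=-Z(w)$, starting from $w(0+)=\infty$ and stopping at $\zeta$. Explicitly,

$$
w(s)=\inf\Big\{x>\zeta:\ \int_x^\infty\frac{dy}{Z(y)}\le s\Big\}.\tag{5}
$$

Almost surely $0<\zeta<\infty$, $w(s)\sim2/s$ as $s\to0$, and $w(s)=\zeta$ for all $s$ beyond a finite random time. For no $s$ is $w(s)$ deterministic. All proofs are in the Supplementary Material.

**Theorem 1.** *Consider the network (1), (2) as $N\to\infty$.*

*(a) If $t\to\infty$ and $t=o(N^{1/3})$, then $t\,Q_N(t)\to2$ in probability.*

*(b) The function $s\mapsto N^{1/3}Q_N(\lfloor sN^{1/3}\rfloor)$ converges in distribution to $w$, in the topology of uniform convergence on compact subsets of $(0,\infty)$. For each $s>0$ its mean converges to $\langle w(s)\rangle<\infty$.*

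The branching law therefore holds in individual networks up to the scale $N^{1/3}$. On that scale each network has its own lifetime distribution, and the differences between networks persist as $N$ grows.

The plateau of $w$ suggests that some avalanches last forever. This does not follow from Theorem 1, which concerns bounded multiples of $N^{1/3}$. Let $\eta$ be a standard normal variable independent of $b$, and put

$$
\zeta_*=\zeta\,\frac{4\eta^2}{4\eta^2+\zeta^3}>0.\tag{6}
$$

**Theorem 2.** *For the network (1), (2) there are random variables $Y_N^-\le N^{1/3}Q_N(\infty)\le Y_N^+$ such that $(Y_N^-,Y_N^+)$ converges in distribution to $(\zeta_*,\zeta)$. Moreover,*

$$
0<\langle\zeta_*\rangle\le\liminf_{N\to\infty} N^{1/3}\,\mathrm{Prob}(T=\infty)\le\limsup_{N\to\infty} N^{1/3}\,\mathrm{Prob}(T=\infty)\le\langle\zeta\rangle<\infty.\tag{7}
$$

*For large $N$, $\mathrm{Prob}(S>z)$ lies between two positive constant multiples of $N^{-1/3}$, uniformly in $z\ge N^{2/3}$.*

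A typical critical network thus contains of order $N^{2/3}$ neurons, each of which can start permanent activity with a single spike. The size tail $z^{-1/2}$ of the branching process cannot continue beyond $N^{2/3}$. On the subcritical side of the window the two bounds merge, since $\zeta\to0$ and $\zeta_*/\zeta\to1$ as $\mu\to-\infty$.

The origin of Eq. (5) is easiest to see when only autocrats are kept. A seed then survives $t+1$ steps exactly when one of its targets survives $t$ steps. The numbers $k_t$ of surviving seeds turn out to have the same joint law as the iterates

$$
k_0=N,\qquad k_{t+1}=F(k_t),\tag{8}
$$

where $F(k)$ counts how many of $N$ independent geometric variables are at most $k$. Replacing $F$ by its mean gives, for large $N$, the branching recursion $Q(t+1)=1-e^{-\lambda Q(t)}$ of Ref. [4]. But the same $F$ acts at every step. Its fluctuation $\sqrt k$ matches the mean decrement $k^2/2N$ at $k\sim N^{2/3}$, and there it becomes the Brownian term in Eq. (4).

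The main difficulty is to restore the other synapses. An avalanche of lifetime $N^{1/3}$ typically has about $N^{2/3}$ spikes, each exposed to a background input of about $N^{-2/3}$. One should therefore expect some autocrats to fail and some weaker synapses to succeed. The dynamics is also not monotone, and it reuses its weights. We construct, for each seed, a set of neurons outside which the full and autocrat dynamics agree, *whatever the neurons inside it do*. For all but a negligible set of seeds this set is small and contains no loop. Since it does not depend on time, it controls an avalanche forever if the autocrat dynamics becomes periodic early enough.

Several ingredients have precedents. The autocrats form a critical random digraph, whose strongly connected components have size of order $N^{1/3}$ [8,9]. The number of vertices that can reach a cycle is analogous to the number of nonfrozen nodes in a critical Boolean network, for which $N^{2/3}$ scaling laws were obtained in Refs. [10,11]. Equation (8) is a form of the threshold construction for epidemics [12,13], also used in Ref. [11], and Brownian motion with parabolic drift is familiar from Refs. [14,15]. Our count of walks follows the encoding method of Refs. [16,17]. To our knowledge, the time-resolved limit (5) and the control of the dense, signed network, for finite and infinite times, are new.

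The Cauchy law enters only through the three conditions (S.1) below. Both theorems therefore also hold for symmetric stable weights of index less than one, and for purely excitatory half-Cauchy weights, when these are tuned to the same window.

We have not determined the exact limit of $N^{1/3}Q_N(\infty)$. The lower bound in Theorem 2 counts seeds with exactly one infinite autocrat walk. Seeds with several such walks account for the gap $\zeta-\zeta_*$. Almost all of them survive for any fixed multiple of $N^{1/3}$ steps, but our argument does not follow them for all time. Our results are also asymptotic, and we have not tested them numerically. For $N=10^4$, the size simulated in Ref. [4], the scale $N^{1/3}$ is only about 22 steps.

---

# Supplementary Material

**CONTENTS**

I. Assumptions and notation
II. Autocrat network
III. Weak synapses barely change the lifetime of most avalanches
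IV. Avalanche lifetime distribution
V. Existence of avalanches that never end

## I. ASSUMPTIONS AND NOTATION

We rescale so that $\theta=1$, and put $p=\mathrm{Prob}(J_{ij}>1)$ and $q=1-p$. We use only that the weights are independent and identically distributed, with

$$
\begin{aligned}
&Np=1+\mu N^{-1/3}+o(N^{-1/3}),\\
&\mathrm{Prob}(|J_{ij}|>x)\le C/(Nx)\quad\text{for }0<x\le1,\\
&J_{ij}\text{ has a density at most }C/N\text{ on }[1/2,\infty).
\end{aligned}\tag{S.1}
$$

For Cauchy weights, $p=\pi^{-1}\arctan(\pi\lambda/N)$ and all three conditions are immediate. Throughout, $N$ is large, and $C,c$ are positive constants independent of $N$.

The autocrat digraph $G$ has an edge $j\to i$ when $J_{ij}>1$. Loops are allowed and count as cycles. Given $G$, the weights are still independent. *Row $i$* means the incoming weights of neuron $i$. We write $\mathrm{Out}(D)$ for the set of vertices reachable in $G$ from $D$, including $D$ itself.

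Let $B_t=B_t(v)$ be the set of endpoints of walks of length $t$ from $v$. Here and below, walks may repeat vertices and edges. Put

$$
n_t=|B_t|,\qquad W_t=\{v:B_t(v)\ne\emptyset\},\qquad W_\infty=\bigcap_tW_t .
$$

The sets $W_t$ decrease, and $W_{t+1}$ consists of the vertices with an out-neighbor in $W_t$. The set $W_\infty$ consists of the vertices from which a cycle can be reached.

## II. AUTOCRAT NETWORK

### A. Exact recursion

Let $\xi_1,\dots,\xi_N$ be independent with $\mathrm{Prob}(\xi_v>k)=q^k$ for $k\ge0$. Let $F(k)=\#\{v:\xi_v\le k\}$, and define $k_t$ by Eq. (8).

**Lemma 1.** *The sequences $(|W_t|)$ and $(k_t)$ have the same law. Given all the sets $W_t$, the out-neighborhoods of different vertices are independent. That of a vertex in $W_\infty$ is conditioned only on meeting $W_\infty$.*

*Proof.* Fix nested sets $V_0\supseteq\dots\supseteq V_t$, with $V_0$ the whole network and $t\ge1$. We have $W_r=V_r$ for all $r\le t$ exactly when two conditions hold:

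- for $0\le r<t$, each $v\in V_r\setminus V_{r+1}$ has no out-neighbor in $V_r$ and, if $r\ge1$, has one in $V_{r-1}$;
- each $v\in V_t$ has an out-neighbor in $V_{t-1}$.

These conditions concern the out-edges of different vertices. With $|V_{-1}|=\infty$, their probabilities are $q^{|V_r|}-q^{|V_{r-1}|}$ and $1-q^{|V_{t-1}|}$. These are also the probabilities of $|V_r|<\xi_v\le|V_{r-1}|$ and of $\xi_v\le|V_{t-1}|$. The latter conditions together say that $\{v:\xi_v\le k_{r-1}\}=V_r$ for $1\le r\le t$. This proves the first claim. For the others take $t=N+1$, so that $W_{t-1}=W_t=W_\infty$. ∎

### B. Properties of the limit

Since $Z(x)\sim x^2/2$ at infinity and $Z$ changes sign arbitrarily close to $0$, we have $0<\zeta<\infty$. The function $\sigma(x)=\int_x^\infty dy/Z(y)$ is continuous and strictly decreasing on $(\zeta,\infty)$, with $\sigma(x)\sim2/x$. Hence $w$ is continuous and nonincreasing, $w(s)\sim2/s$ as $s\to0$, and $w(s)\to\zeta$ as $s\to\infty$.

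Fix $a>0$ and $y\le a$. Given $Z(y)=z>0$, the reflection principle for Brownian motion with constant drift shows that $Z$ stays positive on $[y,y+1]$ with probability at most $C_az$. Therefore

$$
\Big\langle\int_0^a\frac{\mathbf 1_{\{y>\zeta\}}}{Z(y)}\,dy\Big\rangle\le C_a\,a .
$$

So $\sigma(\zeta+)<\infty$ almost surely, and $w$ reaches $\zeta$ in finite time. The variable $w(s)$ is finite and exceeds any given $a$ with positive probability, because $Z(a)<0$ with positive probability. It is therefore not deterministic.

Finally, $Z$ almost surely takes negative values in every left neighborhood of $\zeta$. Otherwise $\min_{[r,\infty)}Z=0$ for some rational $r>0$. This minimum is $Z(r)$ plus an independent variable, so it has no atom.

### C. Scaling limit

**Lemma 2.** *(a) If $t\to\infty$ and $t=o(N^{1/3})$, then $t|W_t|/N\to2$ in probability.*

*(b) The function $s\mapsto N^{-2/3}|W_{\lfloor sN^{1/3}\rfloor}|$, in the locally uniform topology, and the number $N^{-2/3}|W_\infty|$ converge jointly in distribution to $(w,\zeta)$. For each $s>0$, the variables $N^{-2/3}|W_t|$ with $t\ge sN^{1/3}$ are uniformly integrable.*

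*Proof.* We work with $k_t$. The process

$$
\Xi_k=q^{-k}\,[F(k)-N(1-q^k)]
$$

is a martingale with $\langle\Xi_k^2\rangle\le Ck$ for $k\le N$. By the maximal inequality, the probability that $|\Xi_k|>\epsilon m^2/N$ for some $k\le\min(2m,N)$ is at most $CN^2/(\epsilon^2m^3)$. We sum this over $m=2^jaN^{2/3}$, $j\ge0$, and use $|q^k-e^{-k/N}|\le CN^{-4/3}k$. For $0<\epsilon\le1/24$ and $a\ge C/\epsilon$, it follows that

$$
\big|F(k)/N-(1-e^{-k/N})\big|\le2\epsilon\,(k/N)^2\quad\text{for all }aN^{2/3}\le k\le N,\tag{S.2}
$$

except with probability at most $C/(\epsilon^2a^3)$.

Assume (S.2) and put $u_t=k_t/N$. While $k_t\ge aN^{2/3}$, we have $u_t^2/4\le u_t-u_{t+1}\le7u_t^2/12$ and

$$
\frac14\le\frac1{u_{t+1}}-\frac1{u_t}=\frac12+O(u_t+\epsilon).\tag{S.3}
$$

The lower bound gives $u_t\le4/(t+4)$ in this range. Summing (S.3) then gives

$$
1/u_t=t/2+O\big(\epsilon t+\ln(t+2)\big).
$$

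By induction, the range includes all $t=o(N^{1/3})$. Letting $a\to\infty$ and then $\epsilon\to0$ proves (a).

Now fix $\epsilon=1/24$. Under (S.2) we have $k_t\le\max(4N/t,\,aN^{2/3})$ for all $t\ge1$. For $t\ge sN^{1/3}$ and $a\ge\max(C,4/s)$, this gives $\mathrm{Prob}(k_t>aN^{2/3})\le C/a^3$, which proves uniform integrability.

Put $Z_N(x)=N^{-1/3}[k-F(k)]$ with $k=\min(\lfloor xN^{2/3}\rfloor,N)$. For $k=O(N^{2/3})$, the increments of $\Xi$ have conditional variance $1+o(1)$, in probability, and bounded fourth moments. Also,

$$
N^{-1/3}[k-N(1-q^k)]\to x^2/2-\mu x .
$$

By the martingale functional central limit theorem, $Z_N$ converges in distribution to $Z$, locally uniformly. By Skorokhod's representation we may assume that the convergence is almost sure.

The variables $x_t=N^{-2/3}k_t$ satisfy

$$
x_t-x_{t+1}=N^{-1/3}Z_N(x_t).\tag{S.4}
$$

Under (S.2), they first fall below $a$ within $4N^{1/3}/a+1$ steps. They then equal $a-o(1)$, because $F$ is nondecreasing. For $\zeta<x<a$, the function $Z$ is continuous and positive on $[x,a]$. By (S.4), the further time needed to reach $x$, divided by $N^{1/3}$, is a Riemann sum converging to $\int_x^ady/Z(y)$. Letting $a\to\infty$, the rescaled time to reach $x$ converges in probability to $\sigma(x)$.

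On the other hand, if $F(k)\ge k$, then $k_t\ge k$ for all $t$. Since $Z$ takes negative values just to the left of $\zeta$, we obtain $\inf_tx_t\ge\zeta-o(1)$.

These two facts give $x_{\lfloor sN^{1/3}\rfloor}\to w(s)$ for every $s$, and $\lim_tx_t\to\zeta$. The functions are monotone and $w$ is continuous, so the convergence is locally uniform. ∎

## III. WEAK SYNAPSES BARELY CHANGE THE LIFETIME OF MOST AVALANCHES

Fix a seed $v$, a constant $K$, and an integer horizon $1\le\tau\le KN^{1/3}$. Put $R=\lceil\sqrt\tau\,\rceil$ and $L=\ln N$. Constants may now depend on $K$. We repeatedly use that $(Np)^t\le C$ for $t\le2\tau$.

### A. Unreliable neurons

Write $J^\pm=\max(\pm J,0)$. For a set $\Lambda$ of neurons, define

$$
I_i^-(\Lambda)=\sum_{j\in\Lambda}J_{ij}^-,\qquad I_i^+(\Lambda)=\sum_{j\in\Lambda:\ J_{ij}\le1}J_{ij}^+ .
$$

Call $i$ *$\Lambda$-unreliable* if, for some $0\le t<\tau$, one of the following holds:

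$$
\begin{aligned}
&i\in B_{t+1}\quad\text{and}\quad\max_{j\in B_t}J_{ij}-I_i^-(B_t\cup\Lambda)\le1,\\
&i\notin B_{t+1}\quad\text{and}\quad I_i^+(B_t\cup\Lambda)>1 .
\end{aligned}\tag{S.5}
$$

Given $G$ and $\Lambda$, this property depends only on row $i$. It is preserved when $\Lambda$ grows. Define

$$
U^0=\emptyset,\qquad U^{r+1}=\mathrm{Out}\big(\{i:\ i\text{ is }U^r\text{-unreliable}\}\big),\qquad U=\bigcup_rU^r .
$$

The sets $U^r$ increase. Their union $U$ is the smallest set $\Lambda$ that is closed under out-edges and contains every $\Lambda$-unreliable neuron. Call the seed $v$ *tame* if

- **(T1)** $|U|\le R$ and $U$ contains no cycle of $G$;
- **(T2)** $I_i^+(U)\le1$ for every $i\in U$.

**Lemma 3.** *(a) The sets $A_t$ and $B_t$ agree outside $U$ for all $t\le\tau$. If $B_\tau=B_r$ for some $r<\tau$, they agree outside $U$ for all $t$.*

*(b) If $v$ is tame, then $v\in W_{\tau+R}\ \Rightarrow\ T(v)>\tau\ \Rightarrow\ v\in W_{\tau-R}$.*

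*(c) If $v\in W_\infty$ is tame and $B_\tau=B_r$ for some $r<\tau$, then $T(v)=\infty$.*

*Proof.* (a) The claim holds at $t=0$. Suppose it holds at some $t<\tau$, so that $A_t\subseteq B_t\cup U$. Take $i\notin U$. Then $i$ is not $U$-unreliable, and it has no in-neighbor in $U$.

If $i\in B_{t+1}$, its strongest input $j\in B_t$ is an in-neighbor. Hence $j\notin U$, and so $j\in A_t$. The total input to $i$ is at least $J_{ij}-I_i^-(B_t\cup U)>1$.

If $i\notin B_{t+1}$, it has no in-neighbor in $B_t\cup U$. Its total input is at most $I_i^+(B_t\cup U)\le1$.

This completes the induction step. If $B_\tau=B_r$, every pair $(B_t,B_{t+1})$ already occurs at a time less than $\tau$, so the induction continues forever.

(b) By (T1), every walk that starts in $U$ has fewer than $R$ steps. A walk of length $\tau+R$ from $v$ is therefore outside $U$ at time $\tau$. By (a), its position at that time belongs to $A_\tau$.

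Now suppose that $B_{\tau-R}=\emptyset$. Then $A_t\subseteq U$ for $\tau-R\le t\le\tau$. By (T2), for $\tau-R\le t<\tau$ every neuron in $A_{t+1}$ has an in-neighbor in $A_t$. If $A_\tau$ were nonempty, tracing back would give a walk of $R$ steps in $U$, which is impossible.

(c) An infinite walk from $v$ never enters $U$. By (a), its position at time $t$ belongs to $A_t$ for every $t$. ∎

The rest of this section proves that exceptions are rare compared with the probability of surviving $\tau$ steps.

**Proposition 4.** *For every $K$,*

$$
\max_{1\le\tau\le KN^{1/3}}\ \tau\,\mathrm{Prob}(v\text{ is not tame})\to0\qquad(N\to\infty).
$$

### B. A single neuron

Condition on $G$, and fix a set $\Lambda$ with at most $n$ elements. Then

$$
\mathrm{Prob}\big(J_{ij}-I_i^-(\Lambda)\le1\,\big|\,G\big)\le CLn/N\quad\text{for every edge }j\to i,\tag{S.6}
$$

$$
\mathrm{Prob}\big(I_i^+(\Lambda)>1\,\big|\,G\big)\le C(Ln/N)^2.\tag{S.7}
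$$

To see this, note that by (S.1) a non-autocrat weight has $\langle\min(1,|J|)\rangle\le CL/N$. An autocrat weight has conditional density at most $C$, and it does not contribute to $I_i^-$. The probability in (S.6) is thus at most $C\langle\min(1,I_i^-(\Lambda))\,|\,G\rangle\le CLn/N$.

For (S.7), the summands $y_j$ of $I_i^+(\Lambda)$ are independent, lie in $[0,1]$, and have mean at most $CL/N$. Suppose their sum exceeds $1$. If all of them are at most $1/2$, then $\sum_{j\ne l}y_jy_l>1/2$. By Markov's inequality this has probability at most $C(Ln/N)^2$. Otherwise some $y_j$ lies in $(1/2,1]$ and within $\sum_{l\ne j}y_l$ of $1$. By the density bound, this has probability at most $n\cdot(C/N)\cdot(CLn/N)$.

### C. Counting walks

Fix an integer $M\ge1$. Call a walk *admissible* if it visits no vertex more than $M$ times. Call $v$ *regular* if all walks in $G$ from $v$ of length at most $\tau$ are admissible.

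If $v$ is not regular, then $G$ contains a cycle of length $\ell\le\tau/M$ and a path of length $d\le\tau$ from $v$ that meets the cycle only at its end. The mean number of such structures is at most $N^{d+\ell-1}p^{d+\ell}\le C/N$ for each $d$ and $\ell$. Hence

$$
\mathrm{Prob}(v\text{ is not regular})\le\frac{C\tau^2}{MN},\tag{S.8}
$$

with $C$ independent of $M$.

A *tour* is an ordered list of $\kappa\in\{1,2\}$ admissible walks from $v$ in the complete digraph with loops. Let $\Gamma$ be its set of distinct edges. Read its steps in order, with $v$ counted as visited from the start. A step is *fresh* if it ends at an unvisited vertex, *closing* if it uses a new edge and ends at a visited vertex, and *old* otherwise.

**Lemma 5.** *Fix the lengths of the $\kappa$ walks, each at most $\tau$. Then $\sum_{\rm tours}p^{|\Gamma|}\le C_M\tau^{\kappa-1}$. If $\kappa=2$ and the second length is positive, the tours whose last step is not fresh contribute at most $C_M$.*

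*Proof.* Consider tours with $f$ fresh steps and $\chi$ closing steps, so that $|\Gamma|=f+\chi$. Within a walk, an old step cannot follow a fresh step. The first step of the first walk is not old either. A run of old steps can therefore begin at only $\chi+\kappa-1$ places: after a closing step, or at the start of the second walk.

Up to the labels of the new vertices, the tour is determined by four pieces of data.

1. The positions of the closing steps, with at most $(2\tau)^\chi/\chi!$ choices.
2. Their endpoints, numbered in order of discovery, with at most $(2\tau+1)^\chi$ choices.
3. The length, possibly zero, of the old run at each place, with at most $(\tau+1)^{\chi+\kappa-1}$ choices.
4. The edges taken in the old steps.

To count the last item, let $d_u$ be the out-degree of $u$ in $\Gamma$. This graph has $f+1$ vertices and $f+\chi$ edges, and at most $\kappa$ of its vertices have out-degree zero. So $\sum_u(d_u-1)^+\le\chi+\kappa-1$. An old step from a vertex that currently has $d$ used out-edges can be recorded with $d-1$ bits. Each vertex is left at most $2M$ times. All old steps can thus be read, in order, from one string of $2M(\chi+\kappa-1)$ bits.

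The labels and the fresh edges contribute at most $(Np)^f\le C$. The sum is therefore at most

$$
C\,[4^M(\tau+1)]^{\kappa-1}\sum_{\chi\ge0}\frac{[2\tau(2\tau+1)(\tau+1)\,4^Mp]^\chi}{\chi!}\le C_M\tau^{\kappa-1},
$$

because $\tau^3p\le C$.

If the last step is not fresh, the run at the last place extends to the end of the tour. Its length need not be recorded, which saves a factor $\tau+1$. ∎

We next measure the damage that one unreliable neuron can do. Put $h(i)=1$ if $\mathrm{Out}(i)$ contains a cycle, and $h(i)=\min(|\mathrm{Out}(i)|/R,\,1)$ otherwise. Write $h(D)=\sum_{i\in D}h(i)$, and let $H$ be the sum of $h$ over all neurons.

**Lemma 6.** *Let $\Gamma$ be a fixed set of at most $2\tau$ edges, none of which starts at $i$. Then $\langle h(i)\,|\,\Gamma\subseteq G\rangle\le CR^{-1/2}$.*

*Proof.* Under the conditioning, $G$ has the law of $\Gamma\cup G'$, where $G'$ is an unconditioned copy of $G$. Explore $G'$ from $i$, revealing the out-edges of one discovered vertex at a time. Stop when none is left to examine, or when more than $R$ vertices have been discovered.

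The probability that a revealed edge ends at a previously discovered vertex, or at the starting point of an edge of $\Gamma$, is at most $R(R+2\tau)p\le CR^{-1/2}$. If this does not happen, then either $|\mathrm{Out}_{G'}(i)|>R$, or $\mathrm{Out}_G(i)=\mathrm{Out}_{G'}(i)$ is a tree. In both cases $h(i)\le\min(|\mathrm{Out}_{G'}(i)|,R)/R$.

The number $|\mathrm{Out}_{G'}(i)|$ is stochastically dominated by the total progeny of a branching process with $\mathrm{Bin}(N,p)$ offspring. Its survival probabilities obey

$$
P_{r+1}=1-(1-pP_r)^N\le NpP_r(1-cP_r).
$$

Hence $1/P_{r+1}\ge(1/P_r+c)/(Np)$, and $P_r\le C/r$ for $r\le\tau$. With $r=\lceil\sqrt R\,\rceil$ we obtain

$$
\langle\min(|\mathrm{Out}_{G'}(i)|,R)\rangle\le\sum_{j<r}(Np)^j+RP_r\le C\sqrt R .\qquad∎
$$

Let $\langle\cdot\rangle_{\rm reg}$ denote the average of a quantity multiplied by the indicator that $v$ is regular. For a regular seed and $t\le\tau$, every element of $B_t$ is the endpoint of an admissible walk. For $t<\tau$, Lemmas 5 and 6 give

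$$
\begin{aligned}
\langle n_t\rangle_{\rm reg},\ \langle n_{t+1}\rangle_{\rm reg}&\le C_M, &\qquad \langle n_t\,h(B_{t+1})\rangle_{\rm reg}&\le C_M\,\tau R^{-1/2},\\
\langle H\rangle&\le CNR^{-1/2}, &\qquad \langle n_t^2H\rangle_{\rm reg}&\le C_M\,\tau NR^{-1/2}.
\end{aligned}\tag{S.9}
$$

The bounds on the left use $\kappa=1$ and $\Gamma=\emptyset$, respectively.

For the upper right bound, sum over tours with lengths $(t,t+1)$. If the last step is fresh, no edge of $\Gamma$ starts at its endpoint, so Lemma 6 applies. The other tours contribute at most $C_M$, since $h\le1$.

For the lower right bound, sum over tours with lengths $(t,t)$. Lemma 6 gives $\langle H\,|\,\Gamma\subseteq G\rangle\le CNR^{-1/2}+2\tau\le CNR^{-1/2}$.

### D. Proof of Proposition 4

Let $D$ be the set of neurons that are $U^r$-unreliable for some $r$ with $|U^r|\le R$. If (T1) fails, consider the first $U^{r+1}$ that has more than $R$ elements or contains a cycle. It is contained in $\mathrm{Out}(D)$, so $h(D)\ge1$.

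Fix $i$, and repeat the construction of the sets $U^r$ without ever counting $i$ as unreliable. Let $\Lambda_i$ be the largest resulting set with at most $R$ elements. Given $G$, this set is independent of row $i$. The two constructions coincide up to and including the first set with respect to which $i$ is unreliable. By monotonicity, $i\in D$ therefore implies that $i$ is $\Lambda_i$-unreliable. Equations (S.6) and (S.7) give

$$
\mathrm{Prob}(i\in D\,|\,G)\le CL^2\sum_{t<\tau}\left[\frac{n_t+R}{N}\,\mathbf 1_{\{i\in B_{t+1}\}}+\frac{(n_t+R)^2}{N^2}\right].
$$

Regularity and $h$ depend only on $G$. We multiply by $h(i)$, sum over $i$, and apply Markov's inequality and (S.9), using $h(B_{t+1})\le n_{t+1}$ for the term linear in $R$. This yields

$$
\mathrm{Prob}(v\text{ regular, (T1) fails})\le\frac{C_ML^2\tau}{N}\Big[\tau R^{-1/2}+R+(\tau+R^2)R^{-1/2}\Big]\le\frac{C_ML^2\tau^{7/4}}{N}.\tag{S.10}
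$$

For (T2), let $U_i$ be the smallest set $\Lambda$ that contains $i$, is closed under out-edges, and contains every $\Lambda$-unreliable neuron. Whether $i$ is unreliable plays no role in this definition. So, given $G$, the set $U_i$ is independent of row $i$. If $i\in U$, then $U_i=U$. By (S.7),

$$
\mathrm{Prob}\big(|U|\le R,\ \text{(T2) fails}\big)\le\sum_i\mathrm{Prob}\big(|U_i|\le R,\ I_i^+(U_i)>1\big)\le\frac{CL^2R^2}{N}.\tag{S.11}
$$

Adding (S.8), (S.10) and (S.11), and using $\tau\le KN^{1/3}$, we find

$$
\tau\,\mathrm{Prob}(v\text{ is not tame})\le C/M+C_ML^2N^{-1/12}.
$$

Let $N\to\infty$ and then $M\to\infty$. ∎

## IV. AVALANCHE LIFETIME DISTRIBUTION

We now prove Theorem 1. Let $\Delta_\tau$ be the number of seeds that are not tame for the horizon $\tau$. By Lemma 3(b) and Proposition 4,

$$
|W_{\tau+R}|-\Delta_\tau\le NQ_N(\tau)\le|W_{\tau-R}|+\Delta_\tau,\qquad\langle\Delta_\tau\rangle=o(N/\tau),\tag{S.12}
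$$

uniformly in $\tau\le KN^{1/3}$. Since $R=o(\tau)$ when $\tau\to\infty$, part (a) follows from Lemma 2(a).

For part (b), take $\tau=\lfloor sN^{1/3}\rfloor$. By Lemma 2(b) and the continuity of $w$, the difference $N^{-2/3}(|W_{\tau-R}|-|W_{\tau+R}|)$ tends to zero in probability. By uniform integrability it also tends to zero in mean. Thus

$$
N^{1/3}Q_N(\tau)-N^{-2/3}|W_\tau|\to0
$$

in mean, for each $s$. This gives convergence of the means and of the finite-dimensional distributions. As $Q_N$ is monotone and $w$ is continuous, the convergence holds in the locally uniform topology. ∎

## V. EXISTENCE OF AVALANCHES THAT NEVER END

### A. Seeds with a single infinite walk

Condition on all the sets $W_t$, and write $V=W_\infty$ and $k=|V|$. We may assume $k\ge1$, which holds with probability tending to one. By Lemma 1, each vertex of $V$ independently has exactly one out-neighbor in $V$ with probability

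$$
\beta=\frac{kpq^{k-1}}{1-q^k}.
$$

In that case the out-neighbor is uniform in $V$. Call the remaining vertices of $V$ *forks*. Let $X\subseteq V$ be the set of vertices from which no fork can be reached. These are the seeds with exactly one infinite walk.

For $X$ to equal a given set of $m<k$ vertices, each of these must have a single out-neighbor in $V$, lying in that set. The other $k-m$ vertices must form a forest rooted at the forks. Cayley's formula for rooted forests on $n$ labeled vertices states that

$$
\sum_{\rm forests}y^{\#\rm roots}z^{\#\rm edges}=y(y+nz)^{n-1}.
$$

With $y=1-\beta$ and $z=\beta/k$, it gives

$$
\mathrm{Prob}\big(|X|=m\,\big|\,(W_t)\big)=\binom km\Big(\frac{\beta m}k\Big)^m(1-\beta)\Big(1-\frac{\beta m}k\Big)^{k-m-1}.\tag{S.13}
$$

Formulas of this type are classical for random mappings [18].

Suppose that $kN^{-2/3}\to x>0$. Then $\sqrt k\,(1-\beta)\to\gamma=x^{3/2}/2$. With $u=m/k$, the right side of (S.13) equals

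$$
\frac{1-\beta}{1-\beta u}\,\mathrm{Prob}\big(\mathrm{Bin}(k,\beta u)=m\big).
$$

By the local central limit theorem, for $0<u<1$ this expression multiplied by $k$ converges to

$$
\frac{\gamma}{\sqrt{2\pi u(1-u)^3}}\exp\Big(-\frac{\gamma^2u}{2(1-u)}\Big).
$$

This is the density of $\eta^2/(\eta^2+\gamma^2)$. Scheffé's lemma and Lemma 2(b) now give

$$
N^{-2/3}\big(|X|,|V|\big)\to(\zeta_*,\zeta)\quad\text{in distribution.}\tag{S.14}
$$

### B. Almost all of these seeds fire forever

Put $t_1=\lfloor KN^{1/3}\rfloor$ and $V'=W_{t_1}\setminus V$. For each $u\in V$, choose one of its out-neighbors in $V$ uniformly and call it $\varphi(u)$. Given the sets $W_t$, the map $\varphi$ is a uniform random mapping of $V$. By Lemma 1 it is independent of the edges from $V$ to $V'$, which are present independently with probability $p$. The number $\ell(v)$ of distinct vertices in the orbit $v,\varphi(v),\varphi^2(v),\dots$ has mean at most $C\sqrt k$, by the birthday bound.

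Call $v\in X$ *simple* if $\ell(v)\le t_1$ and no vertex of its orbit has an edge into $V'$. The conditional mean number of seeds in $X$ that are not simple is at most

$$
Ck^{3/2}\big(1/t_1+p|V'|\big),
$$

with $C$ independent of $K$. Divided by $N^{2/3}$, this converges in distribution to

$$
C\zeta^{3/2}\big[1/K+w(K)-\zeta\big],\tag{S.15}
$$

which tends to zero almost surely as $K\to\infty$.

Let $v$ be simple. A walk from $v$ that leaves the orbit lands outside $W_{t_1}$, so it can make at most $t_1-1$ further steps. Hence

$$
B_t(v)=B_{t_1}\big(\varphi^{\,t-t_1}(v)\big)\qquad\text{for }t\ge t_1 .
$$

The orbit repeats within $t_1$ steps. With $\tau=2t_1$, we therefore have $B_\tau=B_r$ for some $r<\tau$. By Lemma 3(c), a simple seed that is tame for this horizon has $T(v)=\infty$.

By Proposition 4, the mean number of seeds that are not tame is $o(N^{2/3})$. Letting $N\to\infty$ and then $K\to\infty$ in (S.15) gives

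$$
N^{-2/3}\big(|X|-NQ_N(\infty)\big)^+\to0\quad\text{in probability.}\tag{S.16}
$$

### C. Completion of the proof of Theorem 2

We have $Q_N(\infty)\le Q_N(t_1)$. By Section IV and Lemma 2(b), $N^{-2/3}\big(NQ_N(t_1)-|V|\big)$ converges in distribution to $w(K)-\zeta$. Letting $K\to\infty$ gives

$$
N^{-2/3}\big(NQ_N(\infty)-|V|\big)^+\to0\quad\text{in probability.}\tag{S.17}
$$

Now set

$$
Y_N^-=N^{-2/3}\min\big(|X|,NQ_N(\infty)\big),\qquad Y_N^+=N^{-2/3}\max\big(|V|,NQ_N(\infty)\big).
$$

Equations (S.14), (S.16) and (S.17) prove the first assertion.

By symmetry, $\mathrm{Prob}(T=\infty)=\langle Q_N(\infty)\rangle$. Fatou's lemma gives the lower bound in Eq. (7). By Theorem 1(b), the upper limit in Eq. (7) is at most $\langle w(K)\rangle$ for every $K$, and these means decrease to $\langle\zeta\rangle<\infty$.

It remains to treat the sizes. The lower bound follows from $\mathrm{Prob}(S>z)\ge\mathrm{Prob}(T=\infty)$. For the upper bound take $\tau=\lfloor N^{1/3}\rfloor$ and $M=1$. By Theorem 1(b), Eq. (S.8) and Proposition 4, the probability that $T(v)>\tau$, or that $v$ is not regular, or that $v$ is not tame, is $O(N^{-1/3})$. Otherwise Lemma 3(a) gives

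$$
S(v)\le\sum_{t<\tau}n_t+R\tau,\qquad R\tau=O(N^{1/2}).
$$

By (S.9), $\big\langle\sum_{t<\tau}n_t\big\rangle_{\rm reg}\le C\tau$. Markov's inequality then gives $\mathrm{Prob}(S>N^{2/3})\le CN^{-1/3}$. ∎
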